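# Doubly robust uniform rates for conditional density estimation in the single functional index model under covariate-dependent censorship

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- We estimate the conditional density of a right-censored lifetime given a projection of a Hilbertian covariate, uniformly in the direction, the covariate value and time. The lifetime and the censoring time are assumed independent only conditionally on the whole covariate. Under positivity, Hölder (of order at most one), small ball, tail and entropy conditions, we construct an estimator whose almost complete error is bounded by a complete-data rate plus a product $\eta_T\eta_C$. The two factors measure how far the conditional laws of the lifetime and of the censoring time are from single index models with Hölder links. The factors, indices and links are unknown, and the product vanishes when either model is correct. For every entropy exponent $p\in[0,2)$ we exhibit a design on which the bound is minimax up to a constant factor. A rate for the conditional mode is deduced.

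**Key-Words:**

- *Conditional density; Covariate-dependent censoring; Double robustness; Functional single index; Minimax rate.*

**AMS Subject Classification:**

- 62G07, 62G20, 62N02, 62R10.

## 1. Introduction

The single functional index model of Ferraty *et al.* [8] describes the effect of a curve $X$ on a response $T$ through one projection $\langle X,\theta\rangle$. Attaoui *et al.* [2] studied the conditional density $f(\theta,t,x)$ of $T$ given $\langle X,\theta\rangle=\langle x,\theta\rangle$. Since the direction is usually chosen from the data, one needs rates that are uniform in $\theta$.

For censored responses, such a rate is the main theorem of Kadiri *et al.* [11, Theorem 3.1], which uses the covering method of Ferraty *et al.* [7]. For a kernel estimator with Kaplan–Meier weights, it bounds the uniform error by

$$
O\big(h_K^{b_1}+h_H^{b_2}\big)+O_{a.co.}\left(\sqrt{\frac{\log d_n^{\mathcal S}+\log d_n^{\Theta}}{n\,h_H\,\phi(h_K)}}\right).\tag{1.1}
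$$

Here $d_n^{\mathcal S}$ and $d_n^\Theta$ are covering numbers, at a radius of order $(\log n)/n$, of the sets of curves and of directions. Regression in the censored model was later treated by Attaoui *et al.* [1].

The bound (1.1) requires the censoring time $C$ to be independent of $(X,T)$, and the weights are biased otherwise. Even if $T$ is independent of $(X,C)$, weighting by $1/\mathbb P(C>t)$ multiplies the target by $\mathbb P(C>t\mid\langle X,\theta\rangle)/\mathbb P(C>t)$.

Covariate-dependent censoring has been studied in other settings. For vector covariates, Lopez *et al.* [12] let $C$ depend on one index, for which they assume a root-$n$ estimator. Zeng [19] estimates the marginal survival function consistently when one of two Cox models is correct. Doubly robust transformations of censored data go back to Robins and Rotnitzky [14] and Rubin and van der Laan [15]. Sandqvist [16] gives a pointwise theory for regression on such transformations, assuming rates for the nuisance estimators.

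This paper improves (1.1) in three ways, under the hypotheses of Section 2.

1. The censoring may depend on $X$. The complete-data rate holds as soon as *either* $T$ *or* $C$ follows a single index model with Hölder link. The other may depend on the whole curve without any smoothness. We need not know which case holds, and the index need not be identifiable. If both models are wrong, only the product of their errors is added (Theorem 3.1).
2. The entropy of the set of curves is replaced by $\log n$, and that of the directions is evaluated essentially at the scale $h_K$. For polynomial entropy this improves the exponent of $n$, also under independent censoring (Proposition 3.1 and Remark 3.1).
3. On suitable designs no estimator does better, apart from a constant factor (Theorem 4.1).

To our knowledge, points 1 and 3 are new for this problem. Point 2 comes from standard empirical process methods, in the spirit of Einmahl and Mason [6].

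The main difficulty is that the nuisance fits must be accurate on every thin slab $\{|\langle X-x,\theta\rangle|\le h_K\}$, in every direction. A global error bound at the usual rate does not ensure this. We therefore select the nuisance indices by a rule that controls the error on all subsets of the sample at once (Lemma 3.2).

Selection by pairwise tests is an idea of Yatracos [18]; see also Goldenshluger [9]. Our candidates are local hazard estimators of the type introduced by Beran [4], and the transformation is that of [14, 15]. The random signs in our lower bound follow Robins and Ritov [13]. Product lower bounds for scalar functionals appear in [3, 10].

Section 2 lists the hypotheses, Section 3 gives the uniform rates and Section 4 proves their optimality. The technical lemmas are proved in Section 5.

### 1.1. The functional framework

Let $X$ take values in a separable Hilbert space $\mathcal H$, and let $T\in(0,\infty)$ and $C\in(0,\infty]$. We observe $2n$ independent copies $(X_i,Y_i,\delta_i)$ of $(X,\min(T,C),\mathbf 1_{T\le C})$, with $n\ge3$. The observations $n+1,\dots,2n$ form the *auxiliary sample*.

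Time is scaled so that the period of interest is $(0,1]$. Fix $\mathcal S_{\mathbb R}\subset(0,1]$ and $\mathcal S,\Theta\subset\mathcal H$. Write $f_\theta(t|u)$ for the density of $T$ given $\langle X,\theta\rangle=u$, and put

$$
f(\theta,t,x)=f_\theta(t|\langle x,\theta\rangle),\qquad \|f\|_\infty=\sup_{\theta\in\Theta}\sup_{x\in\mathcal S}\sup_{t\in\mathcal S_{\mathbb R}}|f(\theta,t,x)|,
$$

$$
B_\theta(x,a)=\{z:|\langle z-x,\theta\rangle|\le a\},\qquad \phi_{\theta,x}(a)=\mathbb P(X\in B_\theta(x,a)).
$$

Let $A(t|z)=-\log\mathbb P(C>t\mid X=z)$. When it exists, the hazard rate of $T$ given $X=z$ is denoted by $\lambda(t|z)$.

The bandwidths are $h=h_K\in[1/n,1]$ and $g=h_H$, where $1/g$ is an integer. Divide $(0,1]$ into *bins* $((k-1)g,kg]$, and let $I(t)$ be the bin containing $t$. Let $\rho$ be a seminorm on $\mathcal H$, and let $N(\varepsilon)$ be the least number of closed $\rho$-balls of radius $\varepsilon$, centred in $\Theta$, that cover $\Theta$. The seminorm and two known constants $M\ge2$ and $\pi_0\in(0,1)$ are specified in Section 2.

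For a finite signed measure $\mu$ on $(0,1]$, set

$$
\|\mu\|_\circ=\sup\{|\mu(J)|:J\subset(0,1]\text{ is an interval}\}.
$$

This norm lies between $\sup_t|\mu((0,t])|$ and twice that quantity.

### 1.2. The estimator

Let $\Gamma$ consist of $0$ and the centres of a minimal $h$-cover of $\Theta$. Put

$$
D=\log(n|\Gamma|),\qquad \Lambda=\log(1/\pi_0)+1+M.
$$

**Step 1: candidates.** For $\gamma\in\Gamma$ and $z\in\mathcal H$, let

$$
W=\{j>n:X_j\in B_\gamma(z,h)\},\qquad m=|W|,\qquad R(s)=\sum_{j\in W}\mathbf 1_{Y_j\ge s}.
$$

For $t\in(0,1]$ define

$$
A_\gamma(t|z)=\sum_{j\in W}\frac{(1-\delta_j)\mathbf 1_{Y_j\le t}}{R(Y_j)\vee(\pi_0m/2)},\qquad
\lambda_\gamma(t|z)=\Lambda\wedge\frac{\sum_{j\in W}\delta_j\mathbf 1_{Y_j\in I(t)}}{\big(\int_{I(t)}R\big)\vee(\pi_0mg/2)},
$$

and $s_\gamma(z)=1\wedge\sqrt{D/m}$. If $m=0$, both estimates are $0$ and $s_\gamma(z)=1$. Note that $A_\gamma\le2/\pi_0$.

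**Step 2: selection.** For $i\le n$ and $\gamma,\gamma'\in\Gamma$ we define a distance $d_i$ and a signed residual $\xi_i$, once for $C$ and once for $T$.

- For $C$, let $v=v_C=1$, $\mu=dA_{\gamma'}(\cdot|X_i)-dA_\gamma(\cdot|X_i)$ and $d_i(\gamma,\gamma')=\|\mu\|_\circ$. Since $\mu$ has finite support, some interval $J$ attains the norm. With $\sigma=\operatorname{sign}\mu(J)$, put
$$
\xi_i(\gamma,\gamma')=\sigma\Big[(1-\delta_i)\mathbf 1_{Y_i\in J}-\int_J\mathbf 1_{Y_i\ge s}\,dA_\gamma(s|X_i)\Big].
$$
- For $T$, let $v=v_T=1/g$ and $d_i(\gamma,\gamma')=\max_t|\lambda_{\gamma'}(t|X_i)-\lambda_\gamma(t|X_i)|$. Let $J$ be a bin where the maximum is attained, and $\sigma$ the sign of $\lambda_{\gamma'}-\lambda_\gamma$ there. Put
$$
\xi_i(\gamma,\gamma')=\frac\sigma g\Big[\delta_i\mathbf 1_{Y_i\in J}-\int_J\mathbf 1_{Y_i\ge s}\lambda_\gamma(s|X_i)\,ds\Big].
$$

In both cases $\operatorname{sign}0=0$, and $J$ is chosen by a fixed rule symmetric in $\gamma,\gamma'$.

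Fix a constant $\kappa$, and set

$$
q_i(\gamma)=\kappa\sqrt v\,s_\gamma(X_i),\qquad \tau_k=\kappa\big(\sqrt{kvD}+vD\big).
$$

Let $Q_k(\gamma,\gamma')$ consist of the $k$ indices $i\le n$ with the largest values of $\pi_0d_i(\gamma,\gamma')-q_i(\gamma)-q_i(\gamma')$, ties being broken by label. Define

$$
\operatorname{Crit}(\gamma)=\max_{\gamma'\in\Gamma}\ \max_{1\le k\le n}\ \frac1k\Big[\sum_{i\in Q_k(\gamma,\gamma')}\big(\xi_i(\gamma,\gamma')-q_i(\gamma)\big)-\tau_k\Big].
$$

Let $\hat\gamma_C$ and $\hat\gamma_T$ minimize the two versions of this criterion over $\Gamma$.

**Step 3: smoothing.** For $(\gamma,\gamma')\in\Gamma^2$, let $S_\gamma(t|z)=\exp(-\int_0^t\lambda_\gamma(s|z)ds)$ and $w=e^{A_{\gamma'}}/S_\gamma$. Set

$$
\Phi_i(t)=S_\gamma(t|X_i)\Big[1-\delta_i\mathbf 1_{Y_i\le t}\,w(Y_i|X_i)+\int_0^{t\wedge Y_i}w(s|X_i)\lambda_\gamma(s|X_i)\,ds\Big].
$$

For a bin $I=(t_1,t_2]$, put $Z_i(I;\gamma,\gamma')=(\Phi_i(t_1)-\Phi_i(t_2))/g$. With $K_i=K(\langle x-X_i,\theta\rangle/h)$, the estimator $\hat f(\theta,t,x)$ is the projection onto $[0,M]$ of

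$$
\frac{\sum_{i\le n}K_i\,Z_i(I(t);\hat\gamma_T,\hat\gamma_C)}{\sum_{i\le n}K_i},\qquad\text{with }0/0=0.\tag{1.2}
$$

## 2. Asymptotic study: the hypotheses

Let $b_1,b_2\in(0,1]$. Conditions on laws given $X=z$ are required for $z$ in a set of probability one. Conditions on $(\theta,x)$ are required on $\Theta\times\mathcal S$.

**(H1)** $T$ and $C$ are independent given $X$. Moreover $\mathbb P(Y>1\mid X=z)\ge\pi_0$, and $A(\cdot|z)$ is continuous on $[0,1]$.

**(A1)** $|\langle x,\theta\rangle|\le M$. For some $\phi=\phi(h)>0$, we have $\phi_{\theta,x}(h/2)\ge\phi/M$ and $\phi_{\theta,x}(4h)\le M\phi$.

**(A2)** $K:\mathbb R\to[0,1]$ is $M$-Lipschitz, vanishes outside $[-1,1]$, and is at least $1/M$ on $[-1/2,1/2]$.

**(A3)** For $|u-\langle x,\theta\rangle|\le4h$, $s\in(0,1]$ and $t\in\mathcal S_{\mathbb R}$,

$$
f_\theta(s|u)\le M,\qquad |f_\theta(s|u)-f(\theta,t,x)|\le M\big(|u-\langle x,\theta\rangle|^{b_1}+|s-t|^{b_2}\big).
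$$

**(A4)** There is a Borel set $\mathcal X$ with $\mathbb P(X\notin\mathcal X)\le n^{-3}$ such that $|\langle z,\cdot\rangle|\le\rho$ for all $z\in\mathcal X$. Both $\mathcal X$ and $\rho$ may depend on $n$. With $\varepsilon_n=\sqrt{\log n/(ng\phi)}$,

$$
L_n:=\log n+\Big(\int_0^1\sqrt{\log N\big(h(\varepsilon\vee\varepsilon_n)\big)}\,d\varepsilon\Big)^2\le ng\phi .
$$

**(A5)** For all $\gamma\in\Theta$ and $y>0$, we have $\mathbb P\big(X\in B_\theta(x,4h),\ \phi_{\gamma,X}(h)\le y\big)\le My$.

The last two hypotheses involve numbers $\eta_T,\eta_C\in[0,1]$.

**(I$_T$)** Either $\eta_T=1$, or $\lambda$ exists and, for some $\gamma_T\in\Theta\cup\{0\}$ and all $t,t'\in(0,1]$,

$$
|\lambda(t|z)-\lambda(t'|z')|\le\eta_T+M\big(|\langle z-z',\gamma_T\rangle|^{b_1}+|t-t'|^{b_2}\big).
$$

**(I$_C$)** Either $\eta_C=1$, or, for some $\gamma_C\in\Theta\cup\{0\}$ and all $t\in(0,1]$,

$$
|A(t|z)-A(t|z')|\le\eta_C+M|\langle z-z',\gamma_C\rangle|^{b_1}.
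$$

**• Comments on the hypotheses**

The value $\eta=0$ means an exact single index model, and $\eta=1$ imposes nothing. Independent censoring is the case $\eta_C=0$, $\gamma_C=0$. If $\eta_T<1$, then $\lambda\le\Lambda$, because $\int_0^1\lambda\le\log(1/\pi_0)$ and $\lambda(\cdot|z)$ oscillates by at most $1+M$.

Hypotheses (A1)–(A4) are the counterparts of those in [11]. They add a doubling property in (A1) and a tail condition in (A4), which serve to bound the denominator and to discretize $\theta$. If $\|X\|\le R_0$, one can take $\rho=R_0\|\cdot\|$. For Gaussian $X$, one can take $\rho=c\sqrt{\log n}\,\|\cdot\|$.

Hypothesis (A5) limits the mass that a slab places in the sparse regions of another projection. The same inequality is automatic for $\gamma=0$. It holds, with a suitable constant, in the following two cases.

- If $\phi_{\gamma,X}(h)\ge\phi/M$ almost surely, it follows from (A1).
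- Let $X$ be centred Gaussian, with the variances of $\langle X,\theta\rangle$, $\theta\in\Theta$, between two positive constants. Write the standardized projections on $\theta$ and $\gamma$ as $G_1$ and $\varrho G_1+\sqrt{1-\varrho^2}G_2$, where $G_1,G_2$ are independent standard normal. The square of the second projection is at most $G_1^2+G_2^2$. On the slab $G_1$ is bounded, so $\phi_{\gamma,X}(h)\ge ch\,e^{-G_2^2/2}$ there. The slab has probability $O(h)$ and $\mathbb P(e^{-G_2^2/2}\le\varepsilon)\le2\varepsilon$, which gives (A5).

## 3. Uniform almost complete convergence and rate of convergence

Put

$$
\beta=h^{b_1}+g^{b_2},\qquad r=\sqrt{L_n/(ng\phi)}.
$$

In Theorem 3.1, its lemmas and their proofs, $c$ and the constants in $\lesssim$ depend only on $M,\pi_0,\kappa$. "With high probability" means with probability at least $1-cn^{-2}$.

**Theorem 3.1.** *There is $\kappa_0=\kappa_0(M,\pi_0)$ with the following property. Under (H1), (A1)–(A5), (I$_T$) and (I$_C$), for $\kappa\ge\kappa_0$ and $n\ge3$,*

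$$
\mathbb P\Big(\|\hat f-f\|_\infty>c\,(\beta+r+\eta_T\eta_C)\Big)\le cn^{-2}.
$$

*In particular, if these hypotheses hold for all large $n$,*

$$
\|\hat f-f\|_\infty=O\big(h_K^{b_1}+h_H^{b_2}+\eta_T\eta_C\big)+O_{a.co.}\left(\sqrt{\frac{L_n}{n\,h_H\,\phi(h_K)}}\right).
$$

The estimator does not use $\eta_T,\eta_C,\gamma_T$ or $\gamma_C$. It searches over a net of $\Theta$, and we make no claim of computational efficiency.

Under independent censoring, (A5) and the pointwise positivity in (H1) can be dropped.

**Proposition 3.1.** *Let $C$ be independent of $(X,T)$, with a distribution function continuous on $[0,1]$, and let $\mathbb P(Y>1)\ge\pi_0$. Assume (A1)–(A4). Use $Z_i=g^{-1}\delta_i\mathbf 1_{Y_i\in I(t)}e^{A_0(Y_i)}$ in (1.2), where $A_0$ is the candidate with $\gamma=0$. Then $\|\hat f-f\|_\infty\lesssim\beta+r$ with high probability.*

Say that $\Theta$ has *entropy exponent* $p\in(0,2)$ if $\log N(\varepsilon)=O(\varepsilon^{-p})$, and exponent $p=0$ if $\log N(\varepsilon)=O(\log(2/\varepsilon))$, uniformly in $n$ and $\varepsilon\in(0,1]$. Define

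$$
\psi_n=\begin{cases}n^{-1/(2+(1+p)/b_1+1/b_2)},&0<p<2,\\[2pt] (\log n/n)^{1/(2+1/b_1+1/b_2)},&p=0.\end{cases}
$$

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, let $\Theta$ have entropy exponent $p\in[0,2)$, let $\phi(h)\asymp h$, and take $h^{b_1}\asymp g^{b_2}\asymp\psi_n$. Then $\|\hat f-f\|_\infty=O_{a.co.}(\psi_n+\eta_T\eta_C)$.*

**Proof of Corollary 3.1:** Since $p<2$, we have $L_n=O(\log n+h^{-p})$. Hence $r=O(\psi_n)$. □

**Remark 3.1.** Let $X$ be bounded, $\rho=R_0\|\cdot\|$, $\phi(h)=O(h)$ and $ng\phi/\log n\to\infty$. Then $h\varepsilon_n$ is of larger order than $(\log n)/n$, so eventually $L_n\le\log n+\log d_n^\Theta$. Thus $r$ is at most of the order of the stochastic term in (1.1) whenever $\mathcal S$ contains a segment.

Suppose also that $\phi(h)\asymp h$ and $\log N(\varepsilon)\asymp\varepsilon^{-p}$. For $0<p<1$, (1.1) gives at best $n^{-(1-p)/(2+1/b_1+1/b_2)}$ up to logarithms, which is polynomially slower than $\psi_n$. For $1\le p<2$, (1.1) does not tend to zero.

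**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, suppose that there are modes $t_\theta(x)\in\mathcal S_{\mathbb R}$ and constants $c_0,j>0$ such that*

$$
f(\theta,t_\theta(x),x)-f(\theta,t,x)\ge c_0|t-t_\theta(x)|^j\qquad(\theta\in\Theta,\ x\in\mathcal S,\ t\in\mathcal S_{\mathbb R}).
$$

*Then any maximizer $\hat t_\theta(x)$ of $\hat f(\theta,\cdot,x)$ on $\mathcal S_{\mathbb R}$ satisfies*

$$
\sup_{\theta,x}|\hat t_\theta(x)-t_\theta(x)|^j=O_{a.co.}(\beta+r+\eta_T\eta_C).
$$

**Proof of Corollary 3.2:** At $t=\hat t_\theta(x)$, the left side of the assumed inequality is at most $2\|\hat f-f\|_\infty$. □

The proof of Theorem 3.1 rests on five lemmas, all stated under its hypotheses. By (A1) and (A4),

$$
r\le1,\qquad D\le2L_n,\qquad 1/g\le Mn.
$$

Cover the set of pairs $(\theta,\langle x,\theta\rangle)$ by at most $3MnN(h)$ *cells*, each contained in the product of a $\rho$-ball of radius $h$ and an interval of length $h$. In each cell fix a pair $(\theta_0,\langle x_0,\theta_0\rangle)$, and call $B=B_{\theta_0}(x_0,4h)$ the *slab* of the cell. Throughout the cell,

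$$
0\le K_i\le\mathbf 1_B(X_i)\quad\text{whenever }X_i\in\mathcal X.\tag{3.1}
$$

With high probability all $2n$ covariates lie in $\mathcal X$. There are at most $e^{cL_n}$ ways to choose a cell, a bin and a pair in $\Gamma^2$.

The errors of the candidates are

$$
e^C_\gamma(z)=\|dA_\gamma(\cdot|z)-dA(\cdot|z)\|_\circ,\qquad e^T_\gamma(z)=\sup_{0<t\le1}|\lambda_\gamma(t|z)-\lambda(t|z)|.
$$

The second is used only when $\eta_T<1$. Both are bounded by a constant. For $\bullet\in\{T,C\}$ with $\eta_\bullet<1$, fix $\gamma^*_\bullet\in\Gamma$ with $\rho(\gamma^*_\bullet-\gamma_\bullet)\le h$. Finally, put

$$
F(I|z)=\mathbb P(T\in I\mid X=z),\qquad p_I(z)=g\vee F(I|z).
$$

**Lemma 3.1.** *There is $c_1=c_1(M,\pi_0)$ such that, if $\eta_\bullet<1$, then with high probability*

$$
e^\bullet_{\gamma^*_\bullet}(X_i)\le c_1\big(\eta_\bullet+\beta+\sqrt{v_\bullet}\,s_{\gamma^*_\bullet}(X_i)\big)\qquad\text{for all }i\le n.
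$$

**Lemma 3.2.** *If $\eta_\bullet<1$, then with high probability there are numbers $\zeta_i^\bullet\ge0$ such that, for all $i\le n$,*

$$
e^\bullet_{\hat\gamma_\bullet}(X_i)\lesssim\eta_\bullet+\beta+\bar\zeta_i^\bullet,\qquad \bar\zeta_i^\bullet:=\sqrt{v_\bullet}\,\big(s_{\hat\gamma_\bullet}(X_i)+s_{\gamma^*_\bullet}(X_i)\big)+\zeta_i^\bullet,
$$

*and, simultaneously for all $(a_1,\dots,a_n)\in[0,1]^n$,*

$$
\sum_ia_i\zeta_i^\bullet\lesssim\Big(v_\bullet D\sum_ia_i\Big)^{1/2}+v_\bullet D.
$$

**Lemma 3.3.** *With high probability, for every slab $B$, every $\gamma\in\Gamma$, and every pair $(a,\alpha)$ equal to $(1,1)$ or to $(p_I,g)$ for some bin $I$,*

$$
\sum_{i\le n}(\mathbf 1_Ba)(X_i)\lesssim n\phi\alpha,\qquad \sum_{i\le n}(\mathbf 1_Ba\,s_\gamma)(X_i)\lesssim\sqrt{n\phi\alpha L_n}.
$$

In the next two lemmas, expectations are conditional on the auxiliary sample. For fixed $(I,\gamma,\gamma')$, write $Z_i=Z_i(I;\gamma,\gamma')$ and

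$$
\Delta(z)=\mathbb E(Z_1\mid X_1=z)-F(I|z)/g,\qquad Z_i^\circ=Z_i-\Delta(X_i).
$$

**Lemma 3.4.** *We have $|Z_i|\lesssim1+\mathbf 1_{T_i\in I}/g$ and $|\Delta|\lesssim e^C_{\gamma'}\,p_I/g$. If $\eta_T<1$, then also $|\Delta|\lesssim e^C_{\gamma'}\,e^T_\gamma$.*

**Lemma 3.5.** *With high probability, for all $\theta,x,I,\gamma,\gamma'$,*

$$
\Big|\sum_{i\le n}(K_i-\mathbb EK_i)\Big|+\Big|\sum_{i\le n}\big(K_iZ_i^\circ-\mathbb E(K_iZ_i^\circ)\big)\Big|\lesssim n\phi r .
$$

**Proof of Theorem 3.1:** Both $\hat f$ and $f$ lie in $[0,M]$, so we may assume that $r$ is below any given positive constant. We work on the event where the lemmas hold and all covariates lie in $\mathcal X$.

By (A1) and (A2), $\phi/M^2\le\mathbb EK_1\le M\phi$. Lemma 3.5 therefore gives $\sum_iK_i\ge n\phi/(2M^2)$.

Let $I=I(t)$. For each fixed pair $(\gamma,\gamma')$ we have $\mathbb E(K_1Z_1^\circ)=\mathbb E(K_1\mathbf 1_{T_1\in I})/g$. By (A3), this differs from $f(\theta,t,x)\mathbb EK_1$ by at most $M\beta\,\mathbb EK_1$. Lemma 3.5 holds for all pairs, hence for $(\hat\gamma_T,\hat\gamma_C)$. With $\Delta$ evaluated at that pair, (3.1) gives

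$$
\|\hat f-f\|_\infty\lesssim\beta+r+\max_{B,I}\frac1{n\phi}\sum_{i\le n}\mathbf 1_B(X_i)|\Delta(X_i)|.\tag{3.2}
$$

If $\eta_C=1$, set $\bar\zeta_i^C=0$. The first inequality of Lemma 3.2 is then trivial for $C$. For any $\eta_C$, Lemmas 3.2 and 3.3 and the bound $L_n\le ng\phi$ yield

$$
\sum_i\mathbf 1_B(X_i)\bar\zeta^C_i\lesssim\sqrt{n\phi L_n}\le n\phi r,\qquad
\frac1g\sum_i(\mathbf 1_Bp_I)(X_i)\bar\zeta^C_i\lesssim\frac{\sqrt{ng\phi L_n}}g=n\phi r.\tag{3.3}
$$

• *Case $\eta_T=1$.* Lemma 3.4 gives $|\Delta(X_i)|\lesssim(\eta_C+\beta+\bar\zeta_i^C)\,p_I(X_i)/g$. By Lemma 3.3 and (3.3), the last term of (3.2) is $\lesssim\eta_C+\beta+r$.

• *Case $\eta_T<1$.* Since both errors are bounded, Lemmas 3.2 and 3.4 give

$$
|\Delta(X_i)|\lesssim\eta_T\,e^C_{\hat\gamma_C}(X_i)+\beta+\bar\zeta_i^T\lesssim\eta_T\eta_C+\beta+\bar\zeta_i^C+\bar\zeta_i^T.
$$

By Lemmas 3.2 and 3.3,

$$
\sum_i\mathbf 1_B(X_i)\bar\zeta_i^T\lesssim\sqrt{n\phi L_n/g}+L_n/g\lesssim n\phi r.
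$$

Together with (3.3) and Lemma 3.3, this bounds the last term of (3.2) by a multiple of $\eta_T\eta_C+\beta+r$. □

**Proof of Proposition 3.1:** These $Z_i$ correspond to replacing $\lambda_\gamma$ by $0$ and taking $\gamma'=0$. The proofs of Lemma 3.5, of the first two bounds of Lemma 3.4, and of the first bound of Lemma 3.3 do not use (A5). From (H1) they use only conditional independence and the boundedness and continuity of $A$. So they apply here, and (3.2) holds.

Lemma 3.1, applied to the data with the covariate replaced by $0$, gives $e_0^C\lesssim\sqrt{D/n}+\beta\lesssim r+\beta$. The bound $|\Delta|\lesssim e_0^Cp_I/g$ and the first bound of Lemma 3.3 complete the proof. □

## 4. Optimality of the rate

Let $\mathcal H$ be infinite dimensional, $p\in[0,2)$ and $m_l=\lceil2^{lp}\rceil$. Take orthonormal vectors $\mathbf e_0$, $\mathbf e_*$ and $\mathbf e_{l,k}$, for $l\ge1$ and $k\le m_l$. Let $U,V,J_1,J_2,\dots$ be independent and uniform on $[-4,4]$, $[0,1]$ and $\{1,\dots,m_l\}$ respectively. Define

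$$
X=U\mathbf e_0+V\mathbf e_*+\sum_{l\ge1}l^{-1}\mathbf e_{l,J_l},\qquad
\theta_{l,\omega}=\mathbf e_0+l2^{-l}\sum_k\omega_k\mathbf e_{l,k},\quad\omega\in\{0,1\}^{m_l}.
$$

Thus $\langle X,\theta_{l,\omega}\rangle=U+2^{-l}\omega_{J_l}$. Let $\Theta$ be the set of all $\theta_{l,\omega}$. It contains $\mathbf e_0$, and it is compact because $p<2$. Take $\mathcal S=\{u\mathbf e_0:|u|\le1\}$, $\mathcal S_{\mathbb R}=(0,1]$ and, in coordinates,

$$
\rho(y)=4|y_0|+|y_*|+\sum_ll^{-1}\max_k|y_{l,k}|.
$$

Then $|\langle X,\cdot\rangle|\le\rho$ always. Since $\rho(\theta_{l,\omega}-\mathbf e_0)\le2^{-l}$, we have $N(\varepsilon)\le1+\sum_{2^{-l}>\varepsilon}2^{m_l}$. Hence $\Theta$ has entropy exponent $p$.

Each projection $\langle X,\theta\rangle$ has density $1/8$ on $[-3,3]$. Conditioning on a value in that interval leaves the law of $(V,J_1,J_2,\dots)$ unchanged. For $h\le1/8$ and $M\ge8$, (A1) holds with $\phi=h$. So does (A5), because $\phi_{\gamma,X}(h)=h/4$ on every $B_\theta(x,4h)$.

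Let $\mathcal P(\eta_T,\eta_C)$ be the set of laws of $(X,T,C)$ with this design that satisfy (H1), (I$_T$), (I$_C$), and (A3) with $h=1/8$.

**Theorem 4.1.** *Fix $p\in[0,2)$, $b_1,b_2\in(0,1]$, $\pi_0\le e^{-3}$ and a sufficiently large $M$. For all large $n$, uniformly in $\eta_T,\eta_C\in[0,1]$,*

$$
\inf_{\tilde f}\ \sup_{P\in\mathcal P(\eta_T,\eta_C)}\mathbb E_P\|\tilde f-f\|_\infty\asymp\psi_n+\eta_T\eta_C,
$$

*where the infimum is over all estimators. The lower bound of order $\psi_n$ already holds for uncensored data from an exact single index model.*

In particular, for $\eta_T=\eta_C=1$ no estimator is consistent uniformly over the class. Some structural condition is therefore necessary.

**Proof of Theorem 4.1:** The upper bound follows from Theorem 3.1 with the bandwidths of Corollary 3.1, since the error never exceeds $M$. We prove the two lower bounds separately.

• *The term $\psi_n$.* Choose $h=2^{-l}$ with $h^{b_1}\asymp\psi_n$. Put $g=h^{b_1/b_2}$ and $a=c_2h^{b_1}$, where $c_2$ is small.

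Let $\Omega\subset\{0,1\}^{m_l}$ be a maximal set with pairwise Hamming distances greater than $m_l/4$. By Hoeffding's inequality, a ball of radius $m_l/4$ contains at most a fraction $e^{-m_l/8}$ of the cube. Hence $|\Omega|\ge e^{m_l/8}$.

Let $\chi_1(u)=(1-|u|)_+$. Fix a Lipschitz function $\chi_2$ supported in $[-1,1]$, with $|\chi_2|\le1$, $\chi_2(0)=1$ and $\int\chi_2=0$. For $\omega\in\Omega$ and integers $0\le k\le1/(2h)$, take $C=\infty$ and give $T$ the conditional density

$$
e^{-t}+a\,\chi_1\Big(\frac{\langle X,\theta_{l,\omega}\rangle-2kh}h\Big)\chi_2\Big(\frac{t-1/2}g\Big),\qquad t>0.
$$

For large $n$ this is a density, and its survival function at $1$ is at least $e^{-2}$. Since $a=c_2h^{b_1}=c_2g^{b_2}$, the density and its hazard rate on $(0,1]$ are Hölder of orders $b_1$ in the index and $b_2$ in time, with bounded constants. For $|u|\le3$, each $f_\theta(t|u)$ is a fixed mixture of translates in $u$ of this density, so (A3) holds. All these laws thus belong to $\mathcal P(0,0)$.

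Consider the point $(\theta_{l,\omega},1/2,2kh\,\mathbf e_0)$. Under hypothesis $(\omega',k')$, the target at this point equals

$$
e^{-1/2}+a\,\mathbb E\chi_1\big(2(k-k')+\omega'_{J_l}-\omega_{J_l}\big).
$$

The expectation is $1$ if $(\omega',k')=(\omega,k)$, and at most $3/4$ otherwise. So the targets are $a/4$-separated.

Compare each hypothesis with the law for $a=0$. Bounding the Kullback divergence of one observation by its $\chi^2$-divergence, the divergence of the whole sample is

$$
O(na^2hg)=O\big(c_2^2\,(h^{-p}+\log(1/h))\big).
$$

The logarithm of the number of hypotheses is at least $m_l/8+\log(1/(2h))$. For small $c_2$, the divergence is at most a quarter of this. By Fano's inequality [17, Chapter 2], for large $n$ every test has average error probability at least $1/2$. The risk is therefore at least $a/16$.

• *The term $\eta_T\eta_C$.* Assume that both factors are positive. Put $\alpha_T=\eta_T/2$, $\alpha_C=\eta_C/2$ and $\alpha=\alpha_T+\alpha_C\le1$. Divide $[0,1]$ into $q$ equal intervals.

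For $\sigma\in\{-1,1\}^q$, define $P_\sigma$ as follows. Given $X$, with $V$ in the $k$th interval, $T$ and $C$ are independent exponential variables with rates $1+\alpha_T\sigma_k$ and $1+\alpha_C\sigma_k$. Under $P_0$, let $X,T,C$ be independent, with hazard rates $1-\alpha_T\tanh(\alpha t)$ for $T$ and $1-\alpha_C\tanh(\alpha t)$ for $C$. These laws belong to $\mathcal P(\eta_T,\eta_C)$, with $\gamma_T=\gamma_C=0$.

Averaged over a uniform sign $\sigma_k$, the sub-density of $Y$ on $\{\delta=1\}$ is

$$
\tfrac12\sum_{\pm}(1\pm\alpha_T)e^{-(2\pm\alpha)t}=e^{-2t}(\cosh\alpha t-\alpha_T\sinh\alpha t).
$$

This is also its sub-density under $P_0$, because $P_0(Y>t)=e^{-2t}\cosh\alpha t$. The same holds on $\{\delta=0\}$, with $\alpha_C$ in place of $\alpha_T$.

Now draw $\sigma$ uniformly. Given covariates whose $V_i$ lie in distinct intervals, the observations have the same law under the mixture as under $P_0$. The two laws of the sample are therefore within $2n^2/q$ in total variation.

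Consider $\Psi=1-\int_0^1f(\mathbf e_0,t,0)\,dt$. Under $P_0$ it equals $\Psi_0=e^{-1}(\cosh\alpha)^{\alpha_T/\alpha}$. Under $P_\sigma$ it equals $q^{-1}\sum_ke^{-1-\alpha_T\sigma_k}$, which converges in $L^1$ to $\Psi_1=e^{-1}\cosh\alpha_T$ as $q\to\infty$. Moreover,

$$
\log\frac{\Psi_0}{\Psi_1}=\alpha_T\int_0^1(\tanh\alpha t-\tanh\alpha_Tt)\,dt\ge\frac{\alpha_T\alpha_C}{2\cosh^21}.
$$

Any $\tilde f$ yields an estimator of $\Psi$ with error at most $\|\tilde f-f\|_\infty$. By the triangle inequality, its risks under $P_0$ and under the mixture sum to at least $(\Psi_0-\Psi_1)(1-2n^2/q)-o(1)$ as $q\to\infty$. The maximal risk is thus at least $(\Psi_0-\Psi_1)/2$. Since $\Psi_1\ge e^{-1}$, this is at least an absolute multiple of $\eta_T\eta_C$. □

## 5. Proofs of technical lemmas

Besides symmetrization and the inequalities of Hoeffding, Chernoff and Bernstein, we use two results from [5, Chapters 12 and 13].

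- *Dudley's bound.* If a centred process on a finite set has sub-Gaussian increments for a pseudometric, its expected maximal increment is at most an absolute multiple of $\int_0^\infty\sqrt{\log\mathcal N(\varepsilon)}\,d\varepsilon$, where $\mathcal N$ denotes the covering numbers.
- *Talagrand's inequality.* Let $\Xi=\sup_\varphi|\sum_{i\le n}(\varphi(O_i)-\mathbb E\varphi(O_i))|$, for i.i.d. $O_i$ and a separable class with $|\varphi|\le b$ and $\mathbb E\varphi^2\le\varsigma^2$. With probability at least $1-e^{-y}$, we have $\Xi\le2\mathbb E\Xi+c(\varsigma\sqrt{ny}+by)$, where $c$ is absolute.

The next lemma handles the unknown probabilities of being at risk.

**Lemma 5.1.** *Let $\mu$ be a finite signed measure on $(0,1]$, and let $a:(0,1]\to[a_0,a_1]$ be monotone, with $a_0\ge0$. Then $\|a\,d\mu\|_\circ\le a_1\|\mu\|_\circ$. If an interval $J$ and a sign $\sigma$ satisfy $\sigma\mu(J)=\|\mu\|_\circ$, then $\sigma\int_Ja\,d\mu\ge a_0\|\mu\|_\circ$.*

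**Proof of Lemma 5.1:** For an interval $J$, put $J_y=J\cap\{a>y\}$. Both $J_y$ and $J\setminus J_y$ are intervals, and $\int_Ja\,d\mu=\int_0^{a_1}\mu(J_y)\,dy$. This gives the first claim. For the second, note that $\sigma\mu(J_y)=\|\mu\|_\circ-\sigma\mu(J\setminus J_y)\ge0$ for all $y$, and that $J_y=J$ for $y<a_0$. □

Write $\pi(s|z)=\mathbb P(Y\ge s\mid X=z)$. On $(0,1]$ it is nonincreasing, with values in $[\pi_0,1]$. By (H1), for every interval $J\subset(0,1]$,

$$
\mathbb P(Y\in J,\delta=0\mid X)=\int_J\pi\,dA,\qquad \mathbb P(Y\in J,\delta=1\mid X)=\int_Je^{-A}\,dF.\tag{5.1}
$$

When $\lambda$ exists, the second integral equals $\int_J\pi\lambda\,ds$.

**Proof of Lemma 3.1:** Condition on all the covariates, assumed to lie in $\mathcal X$. Fix $z=X_i$ and $\gamma=\gamma^*_\bullet$, and use the notation of Step 1. For $j\in W$, (A4) gives $|\langle X_j-z,\gamma_\bullet\rangle|\le3h$.

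The errors are bounded, so the claim is trivial, for large $c_1$, unless $m\ge6\pi_0^{-2}v_\bullet D$. Assume this inequality. Hoeffding's inequality then gives $R(1)\ge\pi_0m/2$ outside an event of probability at most $n^{-3}$. Outside that event, the lower truncations in Step 1 are inactive.

• *Concerning $C$.* Put

$$
H(t)=\sum_{j\in W}(1-\delta_j)\mathbf 1_{Y_j\le t}-\sum_{j\in W}A(t\wedge Y_j|X_j).
$$

Both sums are nondecreasing in $t$ and have bounded independent summands. By (5.1) they have the same mean function, which is continuous and at most $n$. Choose a grid of at most $n+1$ points, including $0$ and $1$, between which this mean increases by at most $1$. Hoeffding's inequality at the grid points and monotonicity between them give $\sup_{t\le1}|H(t)|\lesssim\sqrt{mD}$, outside an event of probability $O(n^{-3})$.

We have the identity

$$
dA_\gamma(s|z)-dA(s|z)=\frac1{R(s)}\Big[dH(s)+\sum_{j\in W}\mathbf 1_{Y_j\ge s}\big(dA(s|X_j)-dA(s|z)\big)\Big].
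$$

Apply Lemma 5.1 to the weight $1/R$ and to each weight $\mathbf 1_{Y_j\ge s}$. With (I$_C$), this gives

$$
e^C_\gamma(z)\lesssim\sqrt{D/m}+\eta_C+h^{b_1}.
$$

• *Concerning $T$.* For a bin $I$, put

$$
H_I=\sum_{j\in W}\Big(\delta_j\mathbf 1_{Y_j\in I}-\int_I\mathbf 1_{Y_j\ge s}\lambda(s|X_j)\,ds\Big).
$$

By (5.1) and $\lambda\le\Lambda$, the summands are centred and bounded, with variances $\lesssim g$. There are at most $Mn$ bins, and $mg\ge D$. Bernstein's inequality gives $\max_I|H_I|\lesssim\sqrt{mgD}$, outside an event of probability $O(n^{-3})$.

For $t\in I$, the ratio defining $\lambda_\gamma(t|z)$ differs from $\lambda(t|z)$ by

$$
\Big(\int_IR\Big)^{-1}\Big[H_I+\sum_{j\in W}\int_I\mathbf 1_{Y_j\ge s}\big(\lambda(s|X_j)-\lambda(t|z)\big)ds\Big].
$$

By (I$_T$), its absolute value is $\lesssim\sqrt{D/(mg)}+\eta_T+\beta$. Truncation at $\Lambda$ cannot increase the error.

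A union bound over $i\le n$ completes the proof. None of the constants involves $\kappa$. □

**Proof of Lemma 3.2:** We drop the symbol $\bullet$. Let $\mathbb E'$ denote expectation given the auxiliary sample and $X_1,\dots,X_n$. Under this conditioning the $d_i$, $q_i$, $J$, $\sigma$ and $Q_k$ are fixed, and the $\xi_i(\gamma,\gamma')$ are independent over $i$. By (5.1), with all functions evaluated at $X_i$,

$$
\mathbb E'\xi_i(\gamma,\gamma')=\sigma\int_J\pi\,(dA-dA_\gamma)\quad\text{for }C,\qquad
\mathbb E'\xi_i(\gamma,\gamma')=\frac\sigma g\int_J\pi\,(\lambda-\lambda_\gamma)\,ds\quad\text{for }T.
$$

Exchanging $\gamma$ and $\gamma'$ keeps $J$ and reverses $\sigma$, so the true hazard cancels in the sum of the two expectations. We obtain, by Lemma 5.1 for $C$ and directly for $T$,

$$
\mathbb E'\xi_i(\gamma,\gamma')\le e_\gamma(X_i),\qquad \mathbb E'\xi_i(\gamma,\gamma')+\mathbb E'\xi_i(\gamma',\gamma)\ge\pi_0\,d_i(\gamma,\gamma').\tag{5.2}
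$$

Also $|\xi_i|\le c'v$ and $\mathbb E'\xi_i^2\le c'v$, with $c'=c'(M,\pi_0)$. Take $\kappa_0\ge c_1$ large in terms of $c'$. Bernstein's inequality shows that

$$
\Big|\sum_{i\in Q_k(\gamma,\gamma')}\big(\xi_i(\gamma,\gamma')-\mathbb E'\xi_i(\gamma,\gamma')\big)\Big|\le\tau_k\qquad\text{for all }\gamma,\gamma',k,\tag{5.3}
$$

outside an event of probability at most $2n|\Gamma|^2e^{-3D}\le2n^{-2}$.

Put $\epsilon=c_1(\eta+\beta)$. On the event of Lemma 3.1, $e_{\gamma^*}(X_i)\le\epsilon+q_i(\gamma^*)$. Then (5.2) and (5.3) give $\operatorname{Crit}(\gamma^*)\le\epsilon$, and therefore $\operatorname{Crit}(\hat\gamma)\le\epsilon$.

Let $Q_k=Q_k(\hat\gamma,\gamma^*)=Q_k(\gamma^*,\hat\gamma)$. Using (5.2), (5.3) and the two bounds on the criterion,

$$
\pi_0\sum_{Q_k}d_i(\hat\gamma,\gamma^*)\le\sum_{Q_k}\big(\xi_i(\hat\gamma,\gamma^*)+\xi_i(\gamma^*,\hat\gamma)\big)+2\tau_k
\le\sum_{Q_k}\big(q_i(\hat\gamma)+q_i(\gamma^*)\big)+2k\epsilon+4\tau_k.
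$$

Set

$$
y_i=\pi_0d_i(\hat\gamma,\gamma^*)-q_i(\hat\gamma)-q_i(\gamma^*)-2\epsilon,\qquad \zeta_i=(y_i)_+.
$$

By the definition of $Q_k$, the sum of the $k$ largest $y_i$ is at most $4\tau_k$, for every $k$. Since $\tau_k$ increases with $k$, it follows that $\sum_{i\in Q}\zeta_i\le4\tau_{|Q|}$ for every $Q\subset\{1,\dots,n\}$. Jensen's inequality then gives

$$
\sum_ia_i\zeta_i=\int_0^1\sum_{i:\,a_i>u}\zeta_i\,du\le4\kappa\Big[\Big(vD\sum_ia_i\Big)^{1/2}+vD\Big].
$$

Finally, $e_{\hat\gamma}(X_i)\le e_{\gamma^*}(X_i)+d_i(\hat\gamma,\gamma^*)$, and $\pi_0d_i(\hat\gamma,\gamma^*)\le2\epsilon+q_i(\hat\gamma)+q_i(\gamma^*)+\zeta_i$. This proves the first claim. □

**Proof of Lemma 3.3:** By (A1) and (A3),

$$
\mathbb E(\mathbf 1_Ba)(X)\lesssim\phi\alpha.\tag{5.4}
$$

Let $\bar s_\gamma(z)=1\wedge\sqrt{D/(n\phi_{\gamma,z}(h))}$. Given $X_i$, the count $m$ at $z=X_i$ is binomial with mean $n\phi_{\gamma,X_i}(h)$. If this mean is at least $24D$, Chernoff's inequality shows that $m$ exceeds half of it, except with probability $e^{-3D}$. Otherwise $\bar s_\gamma(X_i)>1/5$. Hence, with high probability, $s_\gamma(X_i)\le5\bar s_\gamma(X_i)$ for all $i\le n$ and $\gamma\in\Gamma$.

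By (A5), $\mathbb P(X\in B,\ \bar s_\gamma(X)>y)\le MD/(ny^2)$. With (5.4) and $a\le1$, this gives

$$
\mathbb E(\mathbf 1_Ba\,\bar s_\gamma)(X)\lesssim\int_0^\infty\min\Big(\phi\alpha,\frac D{ny^2}\Big)dy=2\sqrt{\phi\alpha D/n}.
$$

By Bernstein's inequality, a sum of independent $[0,1]$-valued variables is at most twice its mean plus $2y$, with probability at least $1-e^{-y}$. Apply this to $\mathbf 1_Ba$ and $\mathbf 1_Ba\bar s_\gamma$, with $y$ a large multiple of $L_n$, and take a union bound. The result follows because $L_n\le\sqrt{n\phi\alpha L_n}\le n\phi\alpha$. □

**Proof of Lemma 3.4:** The functions $w$ and $\lambda_\gamma$ are bounded, and $|S_\gamma(t_1)-S_\gamma(t_2)|\le\Lambda g$. This gives the bound on $Z_i$.

Fix $z$, suppress it from the notation, and put

$$
S(t)=\mathbb P(T>t\mid X=z),\qquad \nu(ds)=F(ds)-S(s)\lambda_\gamma(s)\,ds.
$$

Since $S_\gamma$ is absolutely continuous, $d(S/S_\gamma)=-d\nu/S_\gamma$. Hence

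$$
S(t)=S_\gamma(t)\Big[1-\int_{(0,t]}\frac{d\nu}{S_\gamma}\Big].
$$

By (5.1), and since $\pi=Se^{-A}$ almost everywhere,

$$
\mathbb E(\Phi_1(t)\mid X_1=z)=S_\gamma(t)\Big[1-\int_{(0,t]}e^{A_{\gamma'}-A}\,\frac{d\nu}{S_\gamma}\Big].
$$

Subtracting gives

$$
\mathbb E(\Phi_1(t)\mid X_1=z)-S(t)=S_\gamma(t)\int_{(0,t]}\big(1-e^{A_{\gamma'}-A}\big)\frac{d\nu}{S_\gamma}.
$$

Both $A$ and $A_{\gamma'}$ are bounded, so $|1-e^{A_{\gamma'}-A}|\lesssim e^C_{\gamma'}(z)$. Taking the difference between $t_1$ and $t_2$, we get

$$
|\Delta(z)|\lesssim e^C_{\gamma'}(z)\big(|\nu|((0,1])+|\nu|(I)/g\big).
$$

In general $|\nu|(ds)\le F(ds)+\Lambda\,ds$, which gives the first bound on $\Delta$. If $\eta_T<1$, then $\nu(ds)=S(s)(\lambda-\lambda_\gamma)(s)\,ds$, which gives the second. □

**Proof of Lemma 3.5:** Condition on the auxiliary sample. Fix a cell with slab $B$, a bin and a pair $(\gamma,\gamma')$. Let $G_i$ be either $\mathbf 1_{\mathcal X}(X_i)$ or $Z_i^\circ\mathbf 1_{\mathcal X}(X_i)$. Lemma 3.4 and (5.4) give

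$$
|G_i|\lesssim1/g,\qquad \mathbb E\,\mathbf 1_B(X_i)|G_i|\lesssim\phi,\qquad \mathbb E\,\mathbf 1_B(X_i)G_i^2\lesssim\phi/g.\tag{5.5}
$$

Equip the cell with the pseudometric

$$
\mathsf d\big((\theta,u),(\theta',u')\big)=\big(\rho(\theta-\theta')+|u-u'|\big)/h.
$$

By (A2), (A4) and (3.1), $K_iG_i$ is Lipschitz for $\mathsf d$, with constant $M\mathbf 1_B(X_i)|G_i|$.

For $\varepsilon\le1$, the cell is covered by at most $2N(\varepsilon h)/\varepsilon$ subsets of diameter at most $3\varepsilon$. Take $\varepsilon=\varepsilon_n$ and choose one point in each subset. For every $\varepsilon\le1$, the resulting finite set has covering number at radius $3\varepsilon$ at most $2N(h(\varepsilon\vee\varepsilon_n))/\varepsilon$.

Let $\Xi$ be the supremum over the cell of $|\sum_i(K_iG_i-\mathbb EK_iG_i)|$. Symmetrize with independent signs, replace each point of the cell by a nearest point of the finite set, and apply Dudley's bound conditionally on the data. With (5.5), this yields

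$$
\mathbb E\,\Xi\lesssim\varepsilon_n\,\mathbb E\sum_i\mathbf 1_B(X_i)|G_i|+\sqrt{L_n}\ \mathbb E\Big(\sum_i\mathbf 1_B(X_i)G_i^2\Big)^{1/2}
\lesssim n\phi\varepsilon_n+\sqrt{n\phi L_n/g}\lesssim n\phi r.
$$

The class is separable, since $\mathcal H$ is separable and $K$ is continuous. Apply Talagrand's inequality with $\varsigma^2\lesssim\phi/g$, $b\lesssim1/g$ and $y$ a large multiple of $L_n$. Since $L_n/g=n\phi r^2\le n\phi r$, we obtain $\Xi\lesssim n\phi r$ with high probability, simultaneously over the at most $e^{cL_n}$ choices of cell, bin and pair.

It remains to remove the factor $\mathbf 1_{\mathcal X}$. With high probability this leaves the sums unchanged. It changes their expectations by at most $cn^{-2}/g\lesssim n\phi r$. □
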